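# How Much Structure Is Enough? Sharp Label-Noise Laws for Coding Rate Reduction on Grid Data

Claude

*Autonomous unpublished manuscript*

## Abstract

*Maximal Coding Rate Reduction* (MCR²) gives each class a subspace whose rank is set by the coding precision. Recent experiments favour the smallest rank, and leave open whether an intermediate rank can be better. We answer this question in a nonparametric model. The $m$ inputs form a grid on flat $D$-dimensional tori. Labels are corrupted independently, and each label is most likely under its own class. Features are normalised class by class, in a space large enough for all class subspaces. We classify by nearest subspace, using the smoothest global maximiser under either a fixed Sobolev seminorm or a graph Laplacian.

Let the rank be $m^{\beta+o(1)}$ with $0\le\beta<1$, and let $\theta>1$ be an explicit exponent of the noise. When each class has its own torus, there is a sharp threshold at $\beta=1-1/\theta$. Below it, with high probability, every mislabelled sample has feature zero and the test error is exactly zero. Above it, wrong labels are fitted. When classes touch, the expected test error is $m^{-\min\{\beta/D,\,(1-\beta)(\theta-1)\}+o(1)}$ for the graph encoder in every dimension and for cubic splines in dimension one. An intermediate rank is then optimal, and bounded rank attains no polynomial rate. For Sobolev encoders with $D\ge2$ and touching classes, we prove a polynomial upper bound when $\theta>D$ and $\beta>1-1/D$.

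## 1 Introduction

Training labels are often wrong, and expressive models can fit all of them. It is therefore important to know whether the optimum of a learning objective reflects the true classes or the observed labels.

MCR² [2, 3] is an attractive setting for this question, because its optimum has a known geometry: different classes occupy orthogonal subspaces. Zhou, Lanfranchi and Yang [1] showed that the coding precision bounds the ranks of these subspaces. Their method, *SiMCoding*, makes each rank close to one. In their experiments it generalises well under label noise, and its training accuracy stays near the fraction of correct labels. They ask whether an intermediate complexity is optimal, but do not pursue the question.

The known geometry cannot answer it. Orthogonality holds for the *observed* classes, however wrong the labels are. Moreover, the objective leaves the right singular vectors of each class free, and these vectors decide which samples the representation keeps.

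We resolve this freedom as in minimum-norm interpolation, by taking the smoothest global maximiser. The right singular vectors then become the lowest eigenvectors of an operator for which all samples with other labels are obstacles. The coding precision decides how many eigenvectors are used. This turns the question about generalisation into a question about the bottom of a random spectrum.

Our main contributions, all for the grid model of Section 2, are as follows:

- For separated classes, we find the critical rank exponent at which wrong labels begin to be fitted. Below it, and in particular for *SiMCoding*, the test error is zero with high probability. This holds in every dimension and for every symmetric noise rate in $(0,1-1/K)$, where $K$ is the number of classes.
- For touching classes, we determine the test-error exponent for every $\beta\in[0,1)$, for graph encoders and for univariate cubic splines. The best rank grows as an explicit power of the sample size.
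- For touching classes and a fixed Sobolev seminorm in dimension $D\ge2$, we prove consistency when $\theta>D$ and $1-1/D<\beta<1$. Interpolating one-hot labels under the same seminorm is inconsistent.

## 2 Method

### 2.1 Preliminary

Let $Z=[z_1,\dots,z_m]\in\mathbb R^{d\times m}$ contain the training features. Let $Z_k$ contain the $m_k$ columns with observed label $k\in\{1,\dots,K\}$, where $K\ge2$. Write $\pi_k=m_k/m$ and $a=d/\epsilon^2$, where $\epsilon$ is the coding precision. The objective of [1, 2] is

$$
\max_Z\ \Delta\mathcal R(Z)=\frac12\log\det\Big(I+\frac amZZ^\top\Big)-\sum_{k=1}^K\frac{\pi_k}2\log\det\Big(I+\frac a{m_k}Z_kZ_k^\top\Big)
\quad\text{s.t. }\|Z_k\|_F^2=m_k. \tag{1}
$$

We fix $\beta\in[0,1)$, let $m\to\infty$, and assume

$$
1\le a=m^{\beta+o(1)},\qquad d\ge K+a\sqrt K. \tag{2}
$$

The second condition leaves room for orthogonal class subspaces. Each of them then has rank of order $a$ (Lemma 4).

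We allow $a$ to depend on the labels, provided that (2) holds, with a deterministic bound on the $o(1)$ term, outside an event of probability $O(m^{-C})$ for every $C$. *SiMCoding* uses $a=3/\sqrt{\min_k\pi_k}$, so it corresponds to $\beta=0$.

### 2.2 Definition of the Model and Geometrical Interpretation

**Data.** We rescale the flat torus to $\mathbb R^D/n\mathbb Z^D$. Its integer points, called *sites*, are the training inputs. There are two geometries:

- **Separated classes:** there are $K$ disjoint tori, one for each true class, and $m=Kn^D$.
- **Touching classes:** there is one torus, and $m=n^D$. The true classes are the dilates by $n$ of a fixed partition of the unit torus. Each part is a finite union of axis-parallel boxes with non-empty interiors.

**Noise.** Each site of true class $j$ independently receives label $k$ with a fixed probability $T_{jk}\in(0,1)$. We assume that $T_{jk}<T_{kk}$ for $j\ne k$, and put

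$$
\theta_{jk}=\frac{\log T_{jk}}{\log T_{kk}},\qquad \theta=\min_{j\ne k}\theta_{jk}>1 .
$$

For symmetric noise of rate $\alpha$, the assumption is $0<\alpha<1-1/K$, and $\theta=\log\frac{\alpha}{K-1}\big/\log(1-\alpha)$.

**Encoders.** An encoder assigns to $Z$ a roughness $\Omega(Z)$ and a feature map $f_Z$ on the whole input space.

- **Sobolev encoder.** Fix an integer $s>D/2$, with $s=2$ if $D=1$. The map $f_Z$ minimises $\int\|(-\Delta)^{s/2}f\|^2$ subject to $f(i)=z_i$ at all sites, and $\Omega(Z)$ is the minimum. For $D=1$ this is a cubic spline.
- **Graph encoder.** Let $G(x,i)=\sum_{\nu\in\mathbb Z^D}e^{-|x-i-n\nu|}$ within a torus, and $G=0$ between tori. Put $\Omega(Z)=\sum_{i,j}G(i,j)\|z_i-z_j\|^2$. Test features are given by the usual extension [14], $f_Z(x)=\sum_iG(x,i)z_i/\sum_iG(x,i)$. For this encoder we set $s=1$.

A *smoothest maximiser* is a global maximiser of (1) with the least roughness. By compactness, every limit point of constrained maximisers of $\Delta\mathcal R-\lambda\Omega$ as $\lambda\downarrow0$ is of this kind. Our results hold for any measurable choice among smoothest maximisers.

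**Evaluation.** The score of class $k$ at $x$ is the norm of the projection of $f_Z(x)$ onto the range of $Z_k$. The test error $\mathrm{Err}$ is the fraction of the input space where the true class does not have the strictly largest score. The share of the features spent on wrong labels is

$$
\mathrm{Mem}=\frac1m\sum_{i\text{ mislabelled}}\|z_i\|^2 .
$$

**Interpretation.** The following heuristic guides the proofs. By orthogonality, the class-$k$ component of the features vanishes at every site with another label. It can therefore be smooth only on a *pocket*, a region in which almost all labels equal $k$. A subspace of rank $r$ selects roughly the $r$ largest pockets.

A pocket of $N$ sites has probability $T_{kk}^N$ inside class $k$, so the selected pockets satisfy $T_{kk}^N\approx r/m$. Inside another class $j$, such a pocket has probability $(r/m)^{\theta_{jk}}$. We thus expect about $m(r/m)^\theta$ selected pockets in the wrong classes. Lowering the rank removes these pockets, but leaves fewer correct ones to locate the class boundaries.

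### 2.3 Optimal Structural Complexity

The first theorem identifies when minimal structure is sufficient.

**Theorem 1.** *Assume (2) and separated classes. Let $Z$ be a smoothest maximiser for either encoder, in any dimension $D\ge1$. The following properties hold with probability tending to one:*

- ***Exact rejection of wrong labels:*** *If $\beta<1-1/\theta$, then $\mathrm{Mem}=0$ and $\mathrm{Err}=0$. For the graph encoder, every correctly labelled sample also has a non-zero feature.*
- ***Memorisation law:*** *If $\beta>1-1/\theta$, then $\mathrm{Mem}=m^{-(1-\beta)(\theta-1)+o(1)}$.*

The second theorem shows what changes when the classes share a boundary.

**Theorem 2.** *Assume (2) and touching classes. Let $Z$ be a smoothest maximiser. Then the following properties hold:*

- ***Sharp error law:*** *For the graph encoder with any $D\ge1$, and for the Sobolev encoder with $D=1$,*
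$$
\mathbb E\,\mathrm{Err}=m^{-\gamma(\beta)+o(1)},\qquad \gamma(\beta)=\min\Big\{\frac\beta D,\ (1-\beta)(\theta-1)\Big\}.
$$
- ***Consistency under a fixed Sobolev seminorm:*** *For the Sobolev encoder with $D\ge2$, if $\theta>D$ and $\beta>1-1/D$, then*
$$
\mathbb E\,\mathrm{Err}\le m^{-\min\{\beta-1+1/D,\ (1-\beta)(\theta-D)\}+o(1)}\longrightarrow0 .
$$

The class-wise constraint in (1) is essential, because it allows a sample to receive a small feature.

**Proposition 3.** *For the Sobolev encoder in either geometry, there is $c>0$ with the following property for all large $m$. If $Z$ has unit columns and $Z_j^\top Z_k=0$ for $j\ne k$, then $\mathbb E\,\mathrm{Err}\ge c$. The same bound holds for every global maximiser of MCR² with sample-wise normalisation under (2).*

The first statement includes minimum-norm interpolation of one-hot labels.

## 3 Consequences for the Choice of Precision

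**Separated classes.** *SiMCoding* lies below the threshold at every admissible noise level. With the graph encoder and symmetric noise, it fits exactly the correct labels, a fraction $1-\alpha+o(1)$ of the sample. This agrees with the training curves in [1], although we do not claim that the same mechanism operates in those networks. The safe range of ranks is wide: for $K=20$ and $\alpha=0.5$, the threshold is $\beta\approx0.81$.

**Touching classes.** In the sharp error law, the unique best exponent and its rate are

$$
\beta^\star=\frac{D(\theta-1)}{1+D(\theta-1)},\qquad \gamma(\beta^\star)=\frac{\theta-1}{1+D(\theta-1)} .
$$

The best precision is therefore $\epsilon^2=d\,m^{-\beta^\star+o(1)}$. More noise calls for less structure, and more data calls for more. Since $\gamma(0)=0$, bounded rank loses a power of $m$ against this choice.

**The cost of robustness.** In both geometries, with high probability, a share $1-o(1)$ of $\|Z\|_F^2$ lies on at most $m^{\beta+o(1)}$ samples (Appendix B.3). Most correctly labelled samples thus have very small features. The nearest-subspace rule ignores scale, and our guarantees rely on this.

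## 4 Conclusion

In the model studied here, the value of minimal structure depends on the geometry of the classes. It gives exact recovery when classes are separated. When they touch, an intermediate rank is polynomially better for the graph and cubic-spline encoders.

The results concern grid inputs, exact optimisation and nearest-subspace classification. They do not cover training dynamics or the logistic classifier used in [1]. For touching classes, two further gaps remain. For Sobolev encoders with $D\ge2$, we prove only an upper bound and do not know whether $\theta>D$ is necessary. For bounded rank, the sharp law excludes a polynomial rate but does not prove inconsistency.

## Appendix

Appendix A reviews related work. Appendix B contains the supporting lemmas and all proofs.

## A Related Work

### A.1 Maximal Coding Rate Reduction

Optimal spectra are described in [1, 2], and the first half of Lemma 4 follows their reduction to a scalar problem. The regularised landscape is analysed in [4, 5], and distribution shift in [7]. The closest work on label noise is Elastic Coding [6]. It studies sample-wise normalisation and gives a dominance condition for fixed, orthogonal and isotropic class moments. For balanced classes, that condition is our assumption $T_{jk}<T_{kk}$. Its analysis holds the features fixed, whereas ours concerns the optimum learned from the noisy labels.

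### A.2 Interpolation and Representation Size

Minimum-norm Sobolev interpolation is inconsistent for regression in fixed dimension under a range of assumptions [8–11]. Haas et al. [10] restore consistency with kernels that change with the sample size. Our Sobolev results keep the seminorm fixed and replace the fitting of labels by exact maximisation of (1). Optimal representation size is studied for high-dimensional pretraining in [12]. Functions that vanish on the samples of a class also underlie [13].

### A.3 Random Obstacles

That low eigenvalues come from rare obstacle-free regions is the classical Lifshitz-tail phenomenon [15, 16]. Lemma 2 is an estimate of Donsker–Varadhan type for our operators. Lemma 3 combines IMS localisation [17] with the Combes–Thomas argument [18]. To compare scores we also need lower bounds on eigenfunctions, as in [19]. Lemma 6 proves such a bound for polyharmonic splines.

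## B Proofs

**Notations.** Throughout, $m$ is large and $\rho=m^{-(1-\beta)}$. Constants $c,C>0$ may depend on all fixed parameters, but not on $m$. We write polylog for a factor bounded by $(\log m)^C$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(m^{-C})$ for every $C$.

The set of sites labelled $k$ is $S_k$. Vectors on a set of sites are extended by zero. A *cell* is a unit cube with corners at sites. Different tori are at infinite distance.

The following hold w.o.p.: condition (2); every $\pi_k$ lies in $[c,1-c]$; every torus carries every label; and, if $D=1$, no run of equal labels is longer than $\log^2m$. Lemmas 4, 6 and 7 are deterministic statements on this event.

### B.1 Preliminaries

**Lemma 1 (Common form).** *For both encoders, $\Omega(Z)$ is a positive multiple of $\operatorname{tr}(ZQZ^\top)$, and $f_Z(x)=\sum_iL_x(i)z_i$ with $|L_x(i)|\le Ce^{-c\operatorname{dist}(x,i)}$. On each torus, $Q$ is the periodisation of an even, exponentially decaying convolution kernel $Q(h)$ on $\mathbb Z^D$. Its symbol $A$ is positive outside $2\pi\mathbb Z^D$, and $A(\xi)/|\xi|^{2s}\to1$ as $\xi\to0$.*

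*Proof.* For the graph encoder, $A(\xi)$ is a multiple of $\sum_he^{-|h|}(1-\cos h\cdot\xi)$. Its quadratic term is isotropic by the symmetry of $\mathbb Z^D$, and the other claims are immediate.

For the Sobolev encoder, take $A(\xi)=(\sum_{\nu\in\mathbb Z^D}|\xi+2\pi\nu|^{-2s})^{-1}$. By [20], its Fourier coefficients $Q(h)$ decay exponentially, and there is a continuous, exponentially decaying $L$ with $L(h)=\mathbf 1_{h=0}$ on $\mathbb Z^D$ and $(-\Delta)^sL=\sum_hQ(h)\delta_h$. Let $L_x(i)$ be the periodisation of $L(x-i)$. Then $f_v(x)=\langle v,L_x\rangle$ interpolates $v$ and satisfies

$$
(-\Delta)^sf_v=\sum_i(Qv)_i\,\delta_i. \tag{3}
$$

Hence $f_v$ is orthogonal in the seminorm to every function vanishing at the sites. It is therefore the minimiser, with value $\langle v,Qv\rangle$. □

Let $H_S$ be the principal submatrix of $Q$ on $S$, and put $H_k=H_{S_k}$. For finite $W\subset\mathbb Z^D$, let $\lambda(W)$ be the minimum of $\langle v,Qv\rangle$ over unit vectors supported on $W$, computed on $\mathbb Z^D$. We set $\lambda(\emptyset)=\infty$ and identify small subsets of a torus with their lifts. Define

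$$
\kappa=\inf\big\{|\{g\ne0\}|:\ g\in H^s(\mathbb R^D)\text{ compactly supported},\ \|g\|_2=1,\ \|(-\Delta)^{s/2}g\|_2\le1\big\}.
$$

Dilation shows that $\kappa<\infty$. Also $\kappa>0$, since at least $3/4$ of the mass of $|\hat g|^2$ lies in $|\xi|\le2$, while $|\hat g|^2\le|\{g\ne0\}|$.

**Lemma 2 (Probability of a low eigenvalue).** *Let $E=\ell^{-2s}$ with $\ell\to\infty$.*

*(i) Fix $M>0$ and $\eta\in(0,1)$. Let $S$ contain the sites of a cube of side $\lceil M\ell\rceil$ independently, each with probability at most $\eta$. Then $\mathbb P(\lambda(S)\le E)\le\eta^{(\kappa-o(1))\ell^D}$, uniformly in these probabilities.*

*(ii) Fix $\delta>0$. For large $\ell$, there is a set $W$ of diameter $O(\ell)$ with $\lambda(W)\le E$ and $|W|\le(1+\delta)\kappa\ell^D$.*

*Proof.* (i) Place a corner of the cube at the origin. For a unit vector $v$ on the cube with $\langle v,Qv\rangle\le E$, put $g_v(x)=\ell^{D/2}v(\lfloor\ell x\rfloor)$. Let $\mathcal K$ consist of the functions admissible for $\kappa$ and supported in $[0,M+1]^D$. By Rellich's theorem, $\mathcal K$ is compact in $L^2$.

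We claim that any sequence of functions $g_v$ with $\ell\to\infty$ has a subsequence converging in $L^2$ to an element of $\mathcal K$. Put $F_\ell(\zeta)=\ell^{-D/2}\hat v(\zeta/\ell)$ on $[-\pi\ell,\pi\ell]^D$, and zero elsewhere. Then

$$
\int|F_\ell|^2=(2\pi)^D,\qquad \int\ell^{2s}A(\zeta/\ell)\,|F_\ell(\zeta)|^2\,d\zeta\le(2\pi)^D .
$$

Since $v$ lives on a cube of side $O(\ell)$, the $F_\ell$ are uniformly bounded and Lipschitz on compact sets. Since $A(\xi)\ge c|\xi|^{2s}$ on $[-\pi,\pi]^D$, their $L^2$ tails are uniformly small. A subsequence thus converges locally uniformly and in $L^2$ to some $\hat g$ with $\|g\|_2=1$. Fatou's lemma gives $\|(-\Delta)^{s/2}g\|_2\le1$. Also $\hat g_v-F_\ell\to0$ locally uniformly, so $g_v\to g$ weakly. The norms agree, so the convergence is strong and $g\in\mathcal K$.

Now fix a small $\delta>0$. For each $g\in\mathcal K$, choose $t_g>0$ with $|\{|g|>t_g\}|>\kappa-\delta$. Choose a finite union of boxes $O_g\subset[0,M+1]^D$ that differs from this set by measure less than $\delta$. Finitely many open balls with centres $g$ and radii $t_g\sqrt\delta$ cover $\mathcal K$. By the claim, they contain every $g_v$ once $\ell$ is large.

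If $g_v$ lies in the ball around $g$, it vanishes on a part of $O_g$ of measure at most $2\delta$. So $\lambda(S)\le E$ forces $S$ to contain all but $2\delta\ell^D$ sites of one of finitely many deterministic sets. Each set has between $(\kappa-3\delta)\ell^D$ and $(M+1)^D\ell^D$ sites. A union bound over the missing sites gives probability at most

$$
C_\delta\exp\big(C_M\,\delta\log(1/\delta)\,\ell^D\big)\,\eta^{(\kappa-5\delta)\ell^D}.
$$

Letting $\delta\downarrow0$ proves (i).

(ii) By dilating a near-minimiser, choose an admissible $g$ with $\|(-\Delta)^{s/2}g\|_2<1$ and $|\{g\ne0\}|<(1+\delta)\kappa$. For $t\in[0,1]^D$, put $v_t(i)=\ell^{-D/2}g((i+t)/\ell)$. Dominated convergence gives

$$
\ell^{2s}\int\langle v_t,Qv_t\rangle\,dt=(2\pi)^{-D}\int\ell^{2s}A(\zeta/\ell)|\hat g(\zeta)|^2d\zeta\longrightarrow\|(-\Delta)^{s/2}g\|_2^2<1 .
$$

Shifted Riemann sums of an integrable function converge to its integral in $L^1(dt)$. Hence $\|v_t\|^2\to1$ and $\ell^{-D}|\operatorname{supp}v_t|\to|\{g\ne0\}|$ in measure. By Markov's inequality, $W=\operatorname{supp}v_t$ works for some $t$. □

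**Lemma 3 (Counting and decay).** *For each $\delta\in(0,1)$ there is $M$ with the following property. Let $S$ be a set of sites and let $1/\mathrm{polylog}\le E\le1$. Call a cube $\Lambda$ of side $\lceil ME^{-1/(2s)}\rceil$ low if $\lambda(S\cap\Lambda)\le E$, and let $B$ be the union of the low cubes. On each torus, the number of eigenvalues of $H_S$ in $[0,(1-\delta)E]$ is at most the number of sites of $B$ there. Each corresponding unit eigenvector satisfies*

$$
|v(i)|\le C\exp(-cE\operatorname{dist}(i,B)).
$$

*Proof.* For each $\delta'>0$ there is $C'$ such that

$$
A(\xi+\zeta)\le(1+\delta')A(\xi)+C'|\zeta|^{2s}\qquad(\xi\in[-\pi,\pi]^D,\ \zeta\in\mathbb R^D). \tag{4}
$$

When $|\zeta|/|\xi|$ is small, this follows because $A(\xi)/|\xi|^{2s}$ is positive and uniformly continuous near $[-\pi,\pi]^D$. Otherwise, use $A(\xi+\zeta)\le C|\xi+\zeta|^{2s}$.

Work on one torus and lift $v$, supported on $S$, periodically to $\mathbb Z^D$. Fix a smooth real $\chi$ supported in $(0,1)^D$ with $\|\chi\|_2=1$. Put $b=ME^{-1/(2s)}$ and $\chi_y(i)=b^{-D/2}\chi((i-y)/b)$. The quadratic form $\int_{[0,n]^D}\langle\chi_yv,Q\chi_yv\rangle\,dy$ on the torus has symbol

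$$
(2\pi)^{-D}\int A(\xi+\zeta/b)\,|\hat\chi(\zeta)|^2\,d\zeta .
$$

By (4), the form is at most $(1+\delta')\langle v,Qv\rangle+C''M^{-2s}E\|v\|^2$. Keeping only those $y$ whose supporting cube is not low shows that it is at least $E\sum_{i\notin B}v(i)^2$. Taking $\delta'$ small and then $M$ large gives

$$
H_S+E\mathbf 1_B\succeq(1-\delta/2)E\,I .
$$

The eigenvalue count follows from the min–max principle. In particular, the eigenvectors in question vanish on any torus that misses $B$.

On the other tori, write the eigenvalue equation as $(H_S+E\mathbf 1_B-\lambda)v=E\mathbf 1_Bv$. The operator on the left is at least $\delta E/2$. Let $\Phi$ be multiplication by $\exp(cE\operatorname{dist}(\cdot,B))$. For small $c$, Schur's test gives

$$
\|\Phi H_S\Phi^{-1}-H_S\|\le\sum_h|Q(h)|(e^{cE|h|}-1)\le\delta E/4 .
$$

Since $\Phi=1$ on $B$, we obtain $(\delta E/4)\|\Phi v\|\le E$. □

### B.2 Properties of the Smoothest Maximiser

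**Lemma 4 (Spectral form).** *Every global maximiser of (1) has orthogonal classes and ranks $r_k\asymp a$. Moreover,*

$$
c\,(m/a)P_k\preceq Z_k^\top Z_k\preceq C\,(m/a)P_k, \tag{5}
$$

*where $P_k$ projects onto the row space of $Z_k$. For a smoothest maximiser, this space is spanned by eigenvectors for the $r_k$ smallest eigenvalues of $H_k$.*

*Proof.* Let $t_{k1},\dots,t_{km_k}$ be the eigenvalues of $(a/m_k)Z_k^\top Z_k$. They sum to $a$. Fischer's determinant inequality gives

$$
2\Delta\mathcal R(Z)\le\sum_{k,l}h_k(t_{kl}),\qquad h_k(t)=\log(1+\pi_kt)-\pi_k\log(1+t),
$$

with equality exactly when the classes are orthogonal. The derivative

$$
h_k'(t)=\frac{\pi_k(1-\pi_k)t}{(1+t)(1+\pi_kt)}
$$

is strictly increasing on $[0,\pi_k^{-1/2}]$. Any maximiser of $\sum_lh_k(t_{kl})$ therefore has at most one positive entry below $\pi_k^{-1/2}$. Its number of positive entries satisfies $r_k\le1+a\sqrt{\pi_k}$, so $\sum_kr_k\le K+a\sqrt K\le d$. These spectra can thus be realised on orthogonal subspaces, and every global maximiser arises in this way.

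Since $r_k<m_k$, a positive entry $t$ can be split in two, so $h_k(t)\ge2h_k(t/2)$. As $h_k(t)=(1-\pi_k)\log t+O(1)$ for $t\ge1$, this gives $t\le C$. If $r_k=1$, then $t=a\ge1$. Otherwise all positive entries have the same value of $h_k'$, and one lies in $[1,C]$. Since $h_k'(t)\le t$, all are at least $c$. This proves $r_k\asymp a$ and (5).

By orthogonality, the roughness is proportional to $\sum_k\operatorname{tr}(H_kZ_k^\top Z_k)$. Replacing $Z_k$ by $Z_kO$, with $O$ orthogonal, preserves optimality in (1). Stationarity in $O$ shows that $H_k$ and $Z_k^\top Z_k$ commute. Take a common eigenbasis. If a vector in the kernel of $Z_k$ had a smaller $H_k$-eigenvalue than one in its row space, exchanging them would reduce the roughness. □

Let $E_k$ be the $r_k$-th smallest eigenvalue of $H_k$. The range of $P_k$ contains all eigenspaces below $E_k$, and lies in the sum of those up to $E_k$. By (5), the score of class $k$ is within constant factors of $\sqrt{m/a}\;u_k(x)$, where

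$$
u_k(x)=\|P_kL_x\| .
$$

Define a deterministic level $e_k$ by

$$
T_{kk}^{\,\kappa e_k^{-D/(2s)}}=\rho,\qquad\text{so that}\quad e_k\asymp(\log m)^{-2s/D}.
$$

We shall use the following consequence of the min–max principle and the decay of $Q(h)$.

**(P)** If $W$ has polylogarithmic diameter and $S$ contains $N$ translates of $W$ at mutual distance at least $\log m$, then $H_S$ has at least $N$ eigenvalues below $\lambda(W)+m^{-c}$.

**Lemma 5 (The selected level).** *Fix $\delta\in(0,1)$. Then $E_k\le(1+\delta)e_k$ w.o.p. If $\beta>0$, then also $E_k>(1-\delta)e_k$ w.o.p.*

*Proof.* Lemma 2(ii) gives $W$ with $\lambda(W)\le(1+\delta/2)e_k$ and $T_{kk}^{|W|}\ge\rho^{1-c}$. Class $k$ contains at least $m/\mathrm{polylog}$ translates of $W$ at mutual distance at least $\log m$. By Chernoff's bound, w.o.p. at least $m^{\beta+c'}>r_k$ of them lie in $S_k$. Now apply (P).

For the second claim, apply Lemma 3 at level $(1-\delta/2)e_k$ with parameter $\delta/2$. Every site belongs to $S_k$ with probability at most $T_{kk}$. By Lemma 2(i), each cube is low with probability at most $\rho^{1+c}$. Split the cubes into polylogarithmically many families of disjoint cubes, and apply Chernoff's bound to each family. For some $c'\in(0,\beta)$, w.o.p. $|B|\le m^{\beta-c'}<r_k$. So fewer than $r_k$ eigenvalues are at most $(1-\delta/2)^2e_k$, which exceeds $(1-\delta)e_k$. □

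The next lemma limits how fast a spline can decay. We use the Remez inequality of [21]: for a real polynomial $p$ of degree at most $N$, a convex body $V\subset\mathbb R^D$ and a measurable $F\subset V$ of positive measure,

$$
\sup_V|p|\le(4D|V|/|F|)^N\sup_F|p|. \tag{6}
$$

**Lemma 6 (Lower bound on spline tails).** *For the Sobolev encoder, let $v$ be a unit eigenvector of $H_k$ with $|v(i_0)|\ge m^{-2}$, and let $\log m\le R\le m$. In every cell within distance $R$ of $i_0$,*

$$
|f_v(x)|\ge\exp(-CR^D\log^2m)
$$

*outside a set of measure $C/m$. Moreover, $f_v\ne0$ almost everywhere on the torus containing $i_0$.*

*Proof.* Lift $f=f_v$ periodically to $\mathbb R^D$, and let $\lambda\in[0,C]$ be the eigenvalue. Both $f$ and the numbers $q_i=(Qv)_i$ are bounded by $C$.

**Case 1: $D=1$.** By (3), $f$ is a $C^2$ piecewise cubic. At a site $i\in S_k$, its third derivative jumps by $\lambda f(i)$. At every other site, $f$ vanishes. Crossing a site of $S_k$ thus increases the supremum of $|f|$ over a cell by at most a constant factor.

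Let $i<i'$ be consecutive sites outside $S_k$. On $[i,i']$ write $f=f_0+q_i\varphi$. Here $f_0$ continues $f$ with no jump at $i$, and $\varphi$ has initial derivatives $(0,0,0,1)$ at $i$. Both obey the jump rule at the intermediate sites. Since $\lambda\ge0$, we have $\varphi'''\ge1$, and so $\varphi(i')\ge1/6$. The equation $f(i')=0$ then gives $|q_i|\le6|f_0(i')|$. Hence

$$
\sup_{[i,i']}|f|\le C^{\,i'-i}\sup_{[i-1,i]}|f| .
$$

Iterate from the given cell towards $i_0$, reflecting if necessary. Since runs have length at most $\log^2m$, the supremum on that cell is at least $m^{-2}C^{-R-\log^2m}$. In particular, $f$ is a non-zero cubic on every cell. Inequality (6) with $N=3$ finishes this case.

**Case 2: $D\ge2$.** The function $f$ is continuous and non-zero. It is real-analytic on the complement of the sites, which is connected. So it is non-zero almost everywhere.

On vectors of mean zero on a torus, $Q\succeq cn^{-2s}$. As $v$ vanishes at some site of each torus, it follows that $\lambda\ge m^{-C}$. Therefore $|q_{i_0}|=\lambda|v(i_0)|\ge m^{-C}$.

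Tile the cell by cubes of side $t=m^{-3}$. Discard those whose centre is within $1/m$ of a site; their total measure is at most $C/m$. Let $V$ be a remaining cube, and move its centre to the origin. Denote the lifted sites by $y_i$, with $y_0$ a lift of $i_0$ such that $|y_0|\le2R$, and write $q_0=q_{i_0}$.

*Step 1: a harmonic function that isolates $y_0$.* For orthonormal vectors $b,b'\in\mathbb R^D$, put

$$
w(y)=\frac{(b+\sqrt{-1}\,b')\cdot y}{|y|^2},\qquad w_i=w(y_i).
$$

For any complex polynomial $p$, the function $h(y)=|y|^{2-D}p(w(y))$ is harmonic away from the origin. Indeed, it is the Kelvin transform of the harmonic polynomial $p((b+\sqrt{-1}\,b')\cdot y)$.

Choose $(b,b')$ uniformly at random, and use $\mathbb P(|b\cdot z|\le u|z|)\le Cu$. With probability at least $3/4$, we have $|w_0|\ge c_1/R$ for a constant $c_1<1$. Call a site *near* if $|y_i|\le R_1=2R/c_1$. There are $O(R^D)$ near sites. For each of them other than $y_0$,

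$$
\Big|\frac{y_i}{|y_i|^2}-\frac{y_0}{|y_0|^2}\Big|=\frac{|y_i-y_0|}{|y_i||y_0|}\ge cR^{-2}.
$$

By a union bound, we can fix $(b,b')$ so that also $|w_i-w_0|\ge m^{-C}$ for all these sites. Set

$$
p(w)=\Big(\frac w{w_0}\Big)^N\prod_{i\text{ near},\ i\ne0}\frac{w-w_i}{w_0-w_i}.
$$

For $|w|\le8/t$, the product has modulus at most $\Gamma=\exp(CR^D\log m)$. At a site that is not near, $|w_i/w_0|\le R_1/(2|y_i|)$. For $N>D$, such sites contribute at most $C\Gamma R^D2^{-N}$ to $\sum_i|q_ih(y_i)|$.

The only near site that contributes is $y_0$, and $|q_0h(y_0)|\ge m^{-C}$. Taking $N=\lceil C_1R^D\log m\rceil$ with $C_1$ large gives $|\sum_iq_ih(y_i)|\ge m^{-C}$.

*Step 2: a lower bound on $\sup_V|f|$.* Let $\chi$ be a fixed smooth cut-off, dilated so that it vanishes for $|y|\le t/4$ and equals one for $|y|\ge t/2$. The function $\chi h$ and its derivatives are $O(|y|^{-N})$ at infinity, so (3) gives

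$$
\sum_iq_ih(y_i)=\int f\,(-\Delta)^s(\chi h).
$$

The integrand is supported in $t/4\le|y|\le t/2$, which lies in $V$. Interior estimates for harmonic functions bound $|(-\Delta)^s(\chi h)|$ there by $m^C\sup_{t/8\le|y|\le t}|h|\le\Gamma m^{CN}$. Consequently,

$$
\sup_V|f|\ge\exp(-CR^D\log^2m). \tag{7}
$$

*Step 3: from the supremum to most points.* The function $f$ is bounded and polyharmonic in the ball of radius $1/m$. By the standard analytic interior estimates, its Taylor polynomial of degree $N'$ approximates it on $V$ within $(Cm^{-2})^{N'}$. If $F\subset V$ and $|F|\ge|V|/m$, then (6) gives

$$
\sup_V|f|\le(4Dm)^{N'}\sup_F|f|+(C/m)^{N'} .
$$

Take $N'=\lceil C_2R^D\log m\rceil$ so that the last term is at most half of the bound in (7). Then $\sup_F|f|>\exp(-C_3R^D\log^2m)$ for every such $F$. The set where $|f|$ is at most this value therefore has measure below $|V|/m$. Summing over $V$ completes the proof. □

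### B.3 Proof of Main Results

Fix a small $\omega\in(0,(1-\beta)/(4D))$, and then a sufficiently small $\delta>0$. We use two kinds of local configuration:

- A **$k$-trap** is a low cube for $S_k$ in Lemma 3, at level $(1+\delta)e_k$ with parameter $\delta/4$. Their union is $B_k$.
- A **$k$-pocket** is a translate of $W_k$ contained in $S_k$, where $W_k$ is given by Lemma 2(ii) at level $(1-\delta)e_k$.

Both have polylogarithmic diameter. By Lemma 2, we may choose $\delta$ so that, for any given cube or translate inside true class $j$,

$$
\mathbb P(k\text{-trap})\le m^{\omega}\rho^{\theta_{jk}},\qquad \mathbb P(k\text{-pocket})\ge m^{-\omega}\rho^{\theta_{jk}}. \tag{8}
$$

A cube in any position is a $k$-trap with probability at most $m^\omega\rho$.

By Lemma 5, w.o.p. $E_k\le(1+\delta/2)e_k$ for all $k$, and also $E_k>(1-\delta/2)e_k$ if $\beta>0$. We add these conditions to our standing event. Since $1+\delta/2\le(1-\delta/4)(1+\delta)$, Lemma 3 applies to every eigenvector selected by $P_k$. Together with Lemma 1, it gives

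$$
u_k(x)\le C\sqrt m\,\exp(-ce_k\operatorname{dist}(x,B_k)). \tag{9}
$$

Let $\tau=1$ for the graph encoder and $\tau=D$ for the Sobolev encoder. A *ground state* is a unit eigenvector for the smallest eigenvalue.

**Lemma 7 (Lower bound on scores).** *Assume touching classes. Fix a cell and let $m^\omega\le R\le m$. Suppose that one of the following holds:*

*(a) $\beta>0$, and a $k$-pocket lies within distance $R$ of the cell;*

*(b) every ground state of $H_k$ attains its largest modulus within distance $R$ of the cell.*

*Then $u_k(x)\ge\exp(-CR^\tau\log^2m)$ on the cell, outside a set of measure $C/m$.*

*Proof.* In case (a), the pocket supports a unit vector $\psi$ with $\langle\psi,H_k\psi\rangle\le(1-3\delta/4)e_k$. Let $\Pi$ be the spectral projector of $H_k$ for $[0,(1-\delta/2)e_k]$. Then $\Pi\preceq P_k$ and $\|\Pi\psi\|^2\ge\delta/4$.

For the Sobolev encoder, some unit eigenvector in the range of $\Pi$ has $\langle v,\psi\rangle^2\ge\delta/(4m)$. It therefore has an entry of modulus at least $m^{-2}$ on the pocket. Since $u_k\ge|f_v|$, Lemma 6 applies. In case (b), apply Lemma 6 to a ground state in the range of $P_k$.

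For the graph encoder, the off-diagonal entries of $H_k$ are strictly negative, and $L_x(i)\ge ce^{-\operatorname{dist}(x,i)}$. In case (b), the Perron–Frobenius theorem makes the lowest eigenvalue simple, with a positive eigenvector. Hence $u_k(x)\ge ce^{-2R}m^{-1/2}$.

In case (a), we may take $\psi\ge0$, so that $L_x\ge ce^{-2R}\psi$ entrywise. Restrict $L_x$ to $S_k$. The matrix $e^{-tH_k}$ has non-negative entries, so Jensen's inequality and the spectral theorem give

$$
c^2e^{-4R}e^{-t(1-3\delta/4)e_k}\le\langle L_x,e^{-tH_k}L_x\rangle\le u_k(x)^2+Ce^{-t(1-\delta/2)e_k}.
$$

For $t=20R/(\delta e_k)$, the last term is at most half of the left side. Thus $u_k(x)\ge e^{-CR}$. □

**Proof of Theorem 1.**

**Case 1: $\beta<1-1/\theta$.** For small $\omega$, we have $m^{1+\omega}\rho^\theta\to0$. By (8), with probability tending to one, each $B_k$ lies entirely on torus $k$. Lemma 3 shows that the range of $P_k$ is supported there. By (5), every mislabelled sample has feature zero. Also, $u_k=0$ on every other torus.

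It remains to show that $u_k>0$ almost everywhere on torus $k$. For the Sobolev encoder, apply the last assertion of Lemma 6 to any selected eigenvector. For the graph encoder, the ground state is unique up to sign and is positive on the sites of $S_k$ in torus $k$. This gives $u_k>0$ on that torus and, by (5), $z_i\ne0$ at all these sites.

**Case 2: $\beta>1-1/\theta$.** Let $\mathbf 1_j$ be multiplication by the indicator of torus $j$. By (5),

$$
\mathrm{Mem}\asymp a^{-1}\sum_{j\ne k}\operatorname{tr}(P_k\mathbf 1_j).
$$

By Lemma 3, each trace is at most the number of sites of $B_k$ on torus $j$. By (8) and Markov's inequality, this is at most $m^{1+2\omega}\rho^\theta$ with probability tending to one.

Conversely, choose $j\ne k$ with $\theta_{jk}=\theta$. For small $\omega$, the number $m^{1-2\omega}\rho^\theta$ is a positive power of $m$. By (8) and Chernoff's bound, torus $j$ contains w.o.p. at least that many $k$-pockets at mutual distance at least $\log m$. By (P), they produce as many eigenvalues below $E_k$ on that torus. Hence $\operatorname{tr}(P_k\mathbf 1_j)\ge m^{1-2\omega}\rho^\theta$.

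Finally, $m\rho^\theta/a=\rho^{\theta-1}m^{o(1)}$, and $\omega$ is arbitrary. □

**Proof of Theorem 2.**

**Step 1: upper bound.** For $\beta=0$ there is nothing to prove. Otherwise put

$$
R=(m^{2\omega}/\rho)^{1/D},\qquad R'=m^\omega R^\tau .
$$

We may assume $R'\le n$, since the bound below is trivial otherwise. Cells within distance $2R'$ of a class boundary occupy a fraction $O(R'/n)$ of the torus. Consider any other cell, and let $j$ be its true class.

Within distance $R$ of the cell there are at least $R^D/\mathrm{polylog}$ disjoint translates of $W_j$. By (8), none is a $j$-pocket with probability at most $\exp(-m^\omega/\mathrm{polylog})$. Also by (8), the probability that a $k$-trap with $k\ne j$ comes within distance $R'$ is at most $CR'^Dm^\omega\rho^\theta$.

If neither failure occurs, Lemma 7(a) and (9) give

$$
u_j(x)\ge\exp(-CR^\tau\log^2m),\qquad \max_{k\ne j}u_k(x)\le\exp(-m^\omega R^\tau/\mathrm{polylog})
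$$

outside a subset of the cell of measure $C/m$. These points are classified correctly. Therefore

$$
\mathbb E\,\mathrm{Err}\le C\Big(\frac{R'}n+R'^Dm^\omega\rho^\theta+\frac1m\Big)\le m^{O(\omega)}\Big(m^{-(1-\tau(1-\beta))/D}+m^{-(1-\beta)(\theta-\tau)}\Big).
$$

Taking $\tau=1$ or $\tau=D$ and letting $\omega\downarrow0$ proves both upper bounds.

**Step 2: a pocket controls its neighbourhood.** From now on $\tau=1$. Put

$$
R=m^{-3\omega}\rho^{-1/D},\qquad R'=m^\omega R,
$$

so that $m^\omega\le R\le R'=o(n)$. Fix $j\ne k$ and a cube $U$ of side $\lceil R\rceil$ made of cells. Let $\mathcal A$ be the event that $U$ contains a $k$-pocket. Let $\mathcal N$ be the event that no $j$-trap comes within distance $R'$ of $U$. Then

$$
\mathbb P(\mathcal N^c)\le CR'^Dm^\omega\rho=o(1).
$$

Order the labels with $j$ lowest and $k$ highest. Both events are increasing in the independent labels, so Harris's correlation inequality gives $\mathbb P(\mathcal A\cap\mathcal N)\ge(1-o(1))\mathbb P(\mathcal A)$.

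If $\beta>0$, then on $\mathcal A$ condition (a) of Lemma 7 holds throughout $U$, with radius $CR$.

If $\beta=0$, apply Lemma 3 to $S_k$ at level $(1-\delta/2)e_k$ with parameter $\delta/4$. By Lemma 2(i), each cube is low with probability at most $m^{-1-c}$. The event $\mathcal N'$ that no low cube is disjoint from $U$ thus has probability $1-o(1)$. It is independent of $\mathcal A$, so $\mathbb P(\mathcal A\cap\mathcal N\cap\mathcal N')\ge(1-o(1))\mathbb P(\mathcal A)$.

On this event, the smallest eigenvalue of $H_k$ is at most $(1-3\delta/4)e_k\le(1-\delta/4)(1-\delta/2)e_k$. The largest entry of a ground state has modulus at least $m^{-1/2}$. By Lemma 3, it lies within polylogarithmic distance of $U$. So condition (b) of Lemma 7 holds with radius $CR$.

In both cases, with probability at least $\mathbb P(\mathcal A)/2-O(m^{-C})$ for every $C$, Lemma 7 and (9) give

$$
u_k(x)\ge\exp(-CR\log^2m),\qquad u_j(x)\le\exp(-m^\omega R/\mathrm{polylog})
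$$

on all but a fraction $O(1/m)$ of $U$. Every such point of true class $j$ is misclassified.

**Step 3: errors at a boundary.** Some classes $j\ne k$ share a flat piece of boundary, which is a point when $D=1$. Along it, choose at least $c(n/R)^{D-1}$ disjoint cubes $U$, each having at least a third of its volume in each class. The part in class $k$ contains at least $R^D/\mathrm{polylog}$ disjoint translates of $W_k$. By (8), $\mathbb P(\mathcal A)\ge m^{-O(\omega)}$. Step 2 gives

$$
\mathbb E\,\mathrm{Err}\ge m^{-O(\omega)}R/n=m^{-\beta/D-O(\omega)} .
$$

**Step 4: errors inside a class.** Choose $j\ne k$ with $\theta_{jk}=\theta$, and at least $cm/R^D$ disjoint cubes $U$ inside class $j$. Now (8) gives $\mathbb P(\mathcal A)\ge m^{-O(\omega)}\rho^{\theta-1}$. By Step 2,

$$
\mathbb E\,\mathrm{Err}\ge m^{-(1-\beta)(\theta-1)-O(\omega)} .
$$

Letting $\omega\downarrow0$ in Steps 3 and 4 proves the matching lower bound. □

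**Proof of Proposition 3.** The function $L$ is continuous and decays exponentially. So there is $c\in(0,1/2)$ such that $\sum_j|L_x(j)-\mathbf 1_{j=i}|<1/2$ whenever $|x-i|<c$. For unit features, this gives $\|f_Z(x)-z_i\|<1/2$. By orthogonality, the observed label of $i$ has score above $1/2$, and all other labels have scores below $1/2$. Every mislabelled site away from the class boundaries thus causes an error on a ball of fixed radius. The expected number of such sites is proportional to $m$.

By the Schur–Horn theorem, each optimal spectrum in Lemma 4 can be realised with unit columns. Hence the maximisers under sample-wise normalisation also maximise (1), and w.o.p. have orthogonal classes. The same bound applies to them. □

**Concentration of the features.** By the bound on trap probabilities and Markov's inequality, $|B_k|\le m^{\beta+2\omega}$ with probability tending to one. At most $m^{\beta+3\omega}$ sites then lie within distance $e_k^{-1}\log^2m$ of $B_k$. By Lemma 3 and (5), the remaining sites of $S_k$ carry a share $o(1)$ of $\|Z_k\|_F^2$. Since $\omega$ is arbitrary, this proves the claim in Section 3. □
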